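\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{indentfirst}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{mathrsfs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{\Large\bfseries A Direct Proof of Saturation and Strict Monotonicity\\ for the Chernoff Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Chernoff bottleneck curve $C(R)$ is the largest error exponent for testing a binary hypothesis $Y$ from separately encoded observations, when each observation $X$ is encoded into $U$ with $I(U;X) \leq R$. Tang and Han proved that $C(R)$ is strictly increasing up to $R = H(V)$, where $V$ is the minimal sufficient statistic, and equals the uncompressed exponent from there on. Their proof starts from an optimal encoder, whose existence rests on a cardinality theorem and compactness. We give a short, self-contained proof that needs no optimal encoder. A single lemma, obtained from Jensen's inequality, shows that time-sharing with $V$ improves the exponent of every feasible encoder by a common factor. This proves the theorem under its original hypotheses, with an explicit lower bound on the increase of the curve.

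\textbf{Keywords:} Information bottleneck; Chernoff information; data processing inequality; sufficient statistic; time-sharing
\end{abstract}

\section{Introduction}\label{sec: introduction}

A compressed representation is useful to the extent that it supports the decisions made from it. The information bottleneck (IB) \cite{tishby2000} measures the cost of a representation $U$ of $X$ by $I(U;X)$, and its value for a target $Y$ by $I(U;Y)$. When $Y$ is binary and is to be decided from many separately encoded samples, the Bayes error decays at a rate given by the Chernoff information \cite{chernoff1952, cover2006}. Tang and Han \cite{tanghan2026} accordingly introduced the \emph{mutual information constrained Chernoff bottleneck}
\[
C(R) = \sup \big\{ C(P_{U|0}, P_{U|1}) : I(U;X) \leq R \big\}.
\]
Their main theorem on this curve \cite[Theorem~3.5]{tanghan2026} states that it is strictly increasing on $[0,H(V)]$ and equals $C(P_{X|0},P_{X|1})$ for $R \geq H(V)$, where $V$ records the likelihood ratio of $X$.

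The substantial part is strict monotonicity. It cannot be deduced from concavity, as it can for the IB curve, because $C(R)$ may fail to be concave \cite[Example~3.7]{tanghan2026}. The proof in \cite{tanghan2026}, the only earlier one we know of, uses the equality case of H\"older's inequality to show that time-sharing with $V$ strictly improves an encoder of rate below $H(V)$. However, a strict improvement of each encoder need not improve their supremum, so that proof also needs the supremum to be attained. Since the output alphabet is unrestricted, this is its longest step: a Carath\'eodory-type elimination of outputs, followed by a compactness argument \cite[Lemma~4.1 and Theorem~4.2]{tanghan2026}.

This paper removes that step. It makes two contributions.
\begin{enumerate}[label=(\roman*)]
    \item \textit{A direct proof.} We derive the theorem from one lemma (Lemma~\ref{lem: gap}). For Chernoff parameter $s$, the gain from time-sharing is at least a constant times $s(1-s)$, while the exponent itself is at most a constant times $s(1-s)$. The relative gain is therefore bounded below uniformly in the encoder and in $s$, and it passes to the supremum. The argument uses no cardinality bound, no compactness, no equality case, and no choice of an optimal $s$.

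    \item \textit{An explicit increase.} For $0 \leq R_1 < R_2 \leq H(V)$, the same proof gives $C(R_2) \geq (1+\eta) C(R_1)$, where $\eta$ is an explicit positive multiple of $(R_2-R_1)(H(V)-R_1)$ (Theorem~\ref{the: main}).
\end{enumerate}

The individual tools are known. The saturation argument and the time-sharing construction are those of \cite{tanghan2026}, and the estimate \eqref{eq: endpoint} below appears there, at the optimal $s$, in the analysis of an algorithm. Expressing a bottleneck objective through posteriors goes back to Witsenhausen and Wyner \cite{witsenhausen1975}; see also \cite{hsu2018, tanghan2026}. Sason \cite[Theorem~1]{sason2019} uses strong convexity to bound a data processing loss below by a quadratic loss, as we do in the first step of our lemma. Its second step is a crude comparison of entropy with the index of coincidence, a subject treated sharply in \cite{harremoes2001}; a binary inequality of this kind also enters the non-concavity example of \cite{tanghan2026}. What we add is the observation that these estimates combine into a uniform gain, which makes attainability unnecessary. All of them are proved here in the form we use.

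Section~\ref{sec: setup} fixes the notation, and Section~\ref{sec: shape} proves the theorem. For completeness, Section~\ref{sec: cardinality} recovers the attainability result of \cite{tanghan2026} by a condensed form of the classical argument; nothing else in the paper depends on it. Section~\ref{sec: conclusion} concludes.

\section{Problem Setup}\label{sec: setup}

We keep the hypotheses of \cite{tanghan2026}. The variable $X$ has a finite alphabet $\mathcal{X}$, the hypothesis $Y \in \{0,1\}$ has prior probabilities $\pi_0, \pi_1 > 0$, and the conditional distributions of $X$ satisfy $P_{X|0} \neq P_{X|1}$ and
\begin{equation}
\label{eq: positivity}
    P_{X|0}(x) > 0, \quad P_{X|1}(x) > 0, \quad \forall x \in \mathcal{X}.
\end{equation}
Logarithms are to base $e$. Write
\[
\rho(x) = \frac{P_{X|1}(x)}{P_{X|0}(x)}, \qquad \Gamma = \max_{x} \max\{\rho(x), \rho(x)^{-1}\} > 1.
\]
Number the distinct values of $\rho$ from $1$ to $k \geq 2$, and let $V = \nu(X)$ be the index of $\rho(X)$.

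An \emph{encoder} $K$ is a channel from $X$ to a variable $U$ with an arbitrary finite alphabet, so that $U - X - Y$ is a Markov chain. Its \emph{rate} is $I(U;X)$, and $\mathscr{K}_R$ is the set of encoders of rate at most $R$. By \eqref{eq: positivity}, each output has positive probability under both hypotheses or under neither, and we omit outputs of the second kind from all sums. For $s \in [0,1]$ and $R \geq 0$, define
\[
B(K,s) = \sum_{u} P_{U|0}(u)^{s} P_{U|1}(u)^{1-s}, \qquad c(K,s) = -\log B(K,s),
\]
\[
C(R) = \sup \big\{ c(K,s) : K \in \mathscr{K}_R, \ s \in [0,1] \big\}.
\]
Let $B_X(s)$ and $c_X(s)$ denote the values for $U = X$. The uncompressed exponent $C_X = \sup_s c_X(s)$ is finite by \eqref{eq: positivity}, and it is positive because $B_X(\frac12) = 1 - \frac12 \sum_x \big(\sqrt{P_{X|0}(x)} - \sqrt{P_{X|1}(x)}\big)^2 < 1$.

The posterior probability
\[
T = P(Y=1 \mid X) = \frac{\pi_1 \rho(X)}{\pi_0 + \pi_1 \rho(X)}
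\]
is a strictly increasing function of $\rho(X)$. Thus $T = t_V$ for distinct numbers $t_1, \dots, t_k \in (0,1)$, and we set $\delta = \min_{i \neq j} |t_i - t_j| > 0$. The Markov property gives $P(Y=1 \mid U) = \E[T|U]$, so by Bayes' rule,
\begin{equation}
\label{eq: posterior form}
    B(K,s) = \E f_s\big(\E[T|U]\big), \quad B_X(s) = \E f_s(T), \quad \text{where } f_s(t) = \Big(\frac{1-t}{\pi_0}\Big)^{s} \Big(\frac{t}{\pi_1}\Big)^{1-s}.
\end{equation}

\section{Shape of the \texorpdfstring{$C(R)$}{C(R)} Curve}\label{sec: shape}

Theorem~\ref{the: main} rests on the following lemma, which bounds the loss of an encoder below in terms of the uncertainty it leaves about $V$.

\begin{lemma}[Quantitative data processing]
\label{lem: gap}
    For every encoder $K$ and every $s \in [0,1]$,
    \[
    B_X(s) + \frac{\delta^2}{k} \, s(1-s) \, H(V|U)^2 \leq B(K,s) \leq 1.
    \]
    In particular, $0 \leq c(K,s) \leq c_X(s)$.
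\end{lemma}

\begin{proof}
    See Appendix~\ref{proof: gap}.
\end{proof}

\begin{theorem}[Saturation and strict monotonicity]
\label{the: main}
    The curve $C(R)$ equals $C_X$ for $R \geq H(V)$ and is strictly increasing on $[0,H(V)]$. More precisely, if $0 \leq R_1 < R_2 \leq H(V)$, then
    \begin{equation}
    \label{eq: increase}
        C(R_2) \geq \max\big\{ (1+\eta) C(R_1), \ \eta \, C_X \big\}, \quad \text{where } \eta = \frac{\delta^2 (R_2-R_1)(H(V)-R_1)}{2k \log \Gamma} > 0.
    \end{equation}
\end{theorem}

\begin{proof}
    \textit{Saturation.} Lemma~\ref{lem: gap} gives $0 \leq C(R) \leq C_X$ for all $R$. The encoder that outputs $V$ has rate $H(V)$, and since $\E[T|V] = T$, its value of $B$ is $B_X(s)$ by \eqref{eq: posterior form}. Hence $C(R) = C_X$ for $R \geq H(V)$.

    \textit{Strict monotonicity.} Take any $K \in \mathscr{K}_{R_1}$ and any $s \in [0,1]$, and put $\theta = (R_2-R_1)/(H(V)-R_1)$. Let $K'$ toss an independent coin and output $(1,V)$ with probability $\theta$ and $(0,U)$ otherwise. The output reveals the coin, so the rate of $K'$ is $\theta H(V) + (1-\theta) I(U;X) \leq R_2$, and
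    \[
    B(K',s) = \theta B_X(s) + (1-\theta) B(K,s) \leq B(K,s) \leq 1.
    \]
    The function $\log$ has slope at least $1$ on $(0,1]$, and $H(V|U) = H(V) - I(U;V) \geq H(V) - R_1$. Hence Lemma~\ref{lem: gap} gives
    \begin{equation}
    \label{eq: gain}
        c(K',s) - c(K,s) \geq \theta \big( B(K,s) - B_X(s) \big) \geq 2 \eta \, s(1-s) \log \Gamma.
    \end{equation}
    On the other hand, $B_X(s) = \sum_x P_{X|1}(x) \rho(x)^{-s} = \sum_x P_{X|0}(x) \rho(x)^{1-s}$ is at least $\Gamma^{-s}$ and at least $\Gamma^{-(1-s)}$, so
    \begin{equation}
    \label{eq: endpoint}
        c_X(s) \leq \min\{s, 1-s\} \log \Gamma \leq 2 s(1-s) \log \Gamma.
    \end{equation}
    Together, \eqref{eq: gain} and \eqref{eq: endpoint} yield
    \[
    C(R_2) \geq c(K',s) \geq c(K,s) + \eta \, c_X(s).
    \]
    Since $0 \leq c(K,s) \leq c_X(s)$, the right-hand side is at least $(1+\eta) c(K,s)$ and at least $\eta \, c_X(s)$. Taking the supremum over $K$ and $s$ proves \eqref{eq: increase}. The first term of the maximum exceeds $C(R_1)$ if $C(R_1) > 0$, and the second does if $C(R_1) = 0$.
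\end{proof}

As in \cite[Corollary~3.6]{tanghan2026}, it follows that an optimal encoder spends its whole budget.

\begin{corollary}[Active rate constraint]
\label{cor: active}
    If $R \leq H(V)$ and $K \in \mathscr{K}_R$ attains $C(R)$, then the rate of $K$ equals $R$.
\end{corollary}

\begin{proof}
    A rate $R' < R$ would give $C(R') \geq C(R)$, which Theorem~\ref{the: main} excludes.
\end{proof}

The estimate \eqref{eq: endpoint} needs $\Gamma < \infty$, which is hypothesis \eqref{eq: positivity}. The theorem itself can fail without this hypothesis.

\begin{example}[Early saturation without full support]
\label{exa: support}
    Let $P_{X|0} = (\frac12, \frac12, 0)$ and $P_{X|1} = (\frac14, \frac18, \frac58)$, with the convention $0^0 = 0$ of \cite{tanghan2026}. The three posteriors are distinct, so $V$ determines $X$, yet $C(R) = C_X$ for some $R < H(V)$.
\end{example}

\begin{proof}
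    See Appendix~\ref{proof: support}.
\end{proof}

\section{Cardinality Bound and Attainability}\label{sec: cardinality}

Section~\ref{sec: shape} did not need an optimal encoder, but its existence is of separate interest. The next statement is \cite[Theorem~4.4]{tanghan2026}. The proof is the usual support reduction \cite{witsenhausen1975, tanghan2026}, written with multiplicative perturbations as in \cite{gohari2012}, and we claim no new idea in it.

\begin{theorem}[Cardinality bound]
\label{the: cardinality}
    For every $R \geq 0$, the value $C(R)$ is attained by an encoder that has at most $k+1$ outputs and depends on $X$ only through $V$.
\end{theorem}

\begin{proof}
    Replacing $K(u|x)$ by $P(U=u \mid V=\nu(x))$ preserves the law of $(U,V)$. By \eqref{eq: posterior form} it preserves $B(K,s)$, and the new rate is $I(U;V) \leq I(U;X)$. So it suffices to consider encoders $K(u|j)$ of $V$.

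    Fix $M \geq k+1$. The pairs $(K,s)$ in which $K$ has output alphabet $\{1, \dots, M\}$ and rate at most $R$ form a nonempty compact set. The function $B$ is continuous on this set, also where an output has probability zero, since its $u$-th term is at most $\max_y P_{U|y}(u)$. Among the minimizers of $B$, choose one with the fewest outputs of positive probability. If there are more than $k+1$ such outputs, then some nonzero vector $(a_u)$ indexed by them solves the $k+1$ equations
    \[
    \sum_u a_u K(u|j) = 0 \quad (1 \leq j \leq k), \qquad \sum_u a_u P_U(u) H(V|U=u) = 0.
    \]
    The first $k$ equations show that $(a_u)$ has entries of both signs, and that $K_\tau(u|j) = (1+\tau a_u) K(u|j)$ is an encoder for $\tau$ in a compact interval around $0$, with an output vanishing at each endpoint. This change multiplies $P_U(u)$ by $1 + \tau a_u$ and preserves the law of $V$ given each remaining output. Hence the rate is constant, by the last equation, and $B(K_\tau,s)$ is affine in $\tau$. One endpoint is therefore a minimizer with fewer outputs, a contradiction.

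    Thus the minimum for every $M \geq k+1$ equals the minimum for $M = k+1$, and a minimizer of the latter attains $C(R)$.
\end{proof}

\section{Conclusion}\label{sec: conclusion}

We proved the saturation and strict monotonicity theorem of Tang and Han directly from the definition of $C(R)$ as a supremum. The loss of an encoder is bounded below (Lemma~\ref{lem: gap}), and the exponent is bounded above, by multiples of the same factor $s(1-s)$. Time-sharing therefore gives a uniform relative gain, and with it an explicit increase of the curve (Theorem~\ref{the: main}). The shape theorem and the cardinality bound (Theorem~\ref{the: cardinality}) thus have independent proofs.

\appendix

\section{Two Facts Used in the Proof}

\begin{fact}[Jensen's inequality with curvature]
\label{fact: Jensen}
    If $f'' \leq -2a$ on an interval, where $a \geq 0$, and $Z$ takes finitely many values in that interval, then $f(\E Z) - \E f(Z) \geq a \Var(Z)$.
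\end{fact}

\begin{proof}
    Apply Jensen's inequality to the concave function $f(t) + a t^2$.
\end{proof}

\begin{fact}[Entropy and coincidence]
\label{fact: entropy}
    Every probability vector $w = (w_1, \dots, w_k)$ satisfies $H(w)^2 \leq k \sum_j w_j (1-w_j)$.
\end{fact}

\begin{proof}
    For $z \geq 0$ we have $1 + z^2 \leq e^z$, by integrating $2z \leq e^z$. For $w_j > 0$, taking $z = -\log w_j$ and multiplying by $w_j^2$ gives $(w_j \log w_j)^2 \leq w_j(1-w_j)$. Sum over $j$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem: gap}}\label{proof: gap}

For $t \in (0,1)$,
\[
f_s''(t) = -\frac{s(1-s)}{\pi_0^{s} \, \pi_1^{1-s} \, t^{1+s} (1-t)^{2-s}} \leq -4s(1-s),
\]
because the denominator is at most $t(1-t) \leq \frac14$. In particular $f_s$ is concave, so \eqref{eq: posterior form} gives $B(K,s) \leq f_s(\E T) = f_s(\pi_1) = 1$.

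Fix an output $u$, and let $w_j = P(V=j \mid U=u)$. By Fact~\ref{fact: entropy},
\[
2 \Var(T|U=u) = \sum_{i,j} w_i w_j (t_i - t_j)^2 \geq \delta^2 \sum_j w_j (1-w_j) \geq \frac{\delta^2}{k} H(V|U=u)^2.
\]
Hence Fact~\ref{fact: Jensen}, with $a = 2s(1-s)$, gives
\[
f_s\big(\E[T|U=u]\big) - \E[f_s(T)|U=u] \geq \frac{\delta^2}{k} \, s(1-s) \, H(V|U=u)^2.
\]
Average over $u$. The left-hand side becomes $B(K,s) - B_X(s)$ by \eqref{eq: posterior form}, and the average of $H(V|U=u)^2$ is at least $H(V|U)^2$. \qed

\subsection{Proof of Example~\ref{exa: support}}\label{proof: support}

Here $B_X(s) = 2^s/4 + 4^s/8$, whose minimum on $[0,1]$ is $\frac38$. The deterministic encoder that merges the first two symbols has rate strictly below $H(X) = H(V)$. For this encoder $B(K,s) = (\frac38)^{1-s}$, whose minimum is also $\frac38$, so it achieves $C_X$. No encoder exceeds $C_X$, by \eqref{eq: posterior form} and the concavity of $f_s$ on $[0,1]$. \qed

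\end{document}
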